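# Matching Any Number of Moments with the Nearest Generalized Doubly Stochastic Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a real $n\times n$ matrix $T$ and an integer $k\ge1$, we seek the matrix $A$ closest to $T$ in Frobenius norm whose rows and columns sum to one and whose moments $e_1^TA^je_1$, $1\le j\le k$, are those of $T$. Formulas are known for $k\le2$. For every $k$ we determine when a closest matrix exists, and we show that for $n>k$ it always exists and is unique for almost every $T$. For rational $T$ of bit length $L$ we compute a closest matrix exactly in $n^{O(k^2)}L^{O(1)}$ bit operations, which is polynomial time for each fixed $k$. Under the Exponential Time Hypothesis the order $k^2$ of the exponent is optimal. Computing the distance is NP-hard when $k$ is part of the input. It is NP-hard already for $k=2$ if $A$ must also be nonnegative.

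*Key words* generalized doubly stochastic, moments, nearest matrix, Frobenius norm, Exponential Time Hypothesis.

*MSC* 15B51, 65K05, 68Q17, 90C26

## 1 Introduction

Throughout, $n\ge2$, $e\in\mathbb R^n$ has all entries equal to one, and $e_i$ is the $i$th coordinate vector. A real matrix $A$ is *generalized doubly stochastic* if $Ae=A^Te=e$; its entries may have either sign. Fix $T\in\mathbb R^{n\times n}$. Following Glunt, Hayden and Reams [9], we say that $A$ is $M_j$ if $e_1^TA^je_1=e_1^TT^je_1$. We call $A$ *admissible* if it is generalized doubly stochastic and $M_1,\dots,M_k$. A *closest matrix* is an admissible $A$ that minimizes $\|A-T\|$. Here $\|\cdot\|$ is the Frobenius or Euclidean norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|_2$ is the spectral norm.

The problem comes from the approximation of large linear networks, where one wants to preserve several moments [7]. The main result of [9], its Corollary 6, treats $k=2$. It reduces the problem to a projection onto a set $\{x^Ty=\text{const}\}$ and then to a quartic equation, and it finds a closest matrix provided there is one. That projection was studied by Elser [6] and determined completely by Bauschke, Krishan Lal and Wang [4]. Nonnegative matrices with one prescribed moment are treated in [1], and [14] surveys nearness problems. From $k=3$ on, the constraints involve the whole matrix and not only its first row and column, so the reduction of [9] no longer applies. We know of no earlier solution for any $k\ge3$.

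We treat all $k$. Corollary 3 settles existence, and uniqueness for almost every $T$ when $n>k$. Theorem 4 shows that every closest matrix is a correction of rank at most $k$ to the closest generalized doubly stochastic matrix, and gives equations for the correction. Corollary 5 turns these equations into an exact algorithm for rational $T$, with running time $n^{O(k^2)}L^{O(1)}$. Theorem 9 shows that the exponent must grow like $k^2$ if the Exponential Time Hypothesis holds, although only $k$ moments are prescribed. Theorem 10 shows that, unless P = NP, there is no polynomial algorithm for nonnegative matrices even when $k=2$. For $k\ge3$ our solution is an algorithm and not a closed formula. The lower bounds use binary encoded data and do not exclude fast approximation at low precision.

The algorithm rests on the sampling theorem of Grigoriev and Pasechnik [11], which continues work of Barvinok [2]. The lower bound passes through a particular quadratic problem over orthonormal frames. General quadratic problems over frames are known to be NP-hard [13], but we do not use that result.

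## 2 The generalized doubly stochastic matrices which are $M_1,\dots,M_k$

Put
$$E=\tfrac1n ee^T,\quad P=I-E,\quad u=Pe_1,\quad B=PTP,\quad s_j=e_1^TT^je_1-\tfrac1n\quad(0\le j\le k).$$
Thus $s_0=\|u\|^2>0$. Let $\mathcal U=e^\perp$ and $\mathcal W=\{e,e_1\}^\perp=\{e,u\}^\perp$, and let $\Pi=P-uu^T/s_0$ be the orthogonal projection onto $\mathcal W$. Finally, let
$$\mathcal M=\{X:X=PXP\},\qquad \mathcal A=\{X\in\mathcal M: u^TX^ju=s_j,\ 1\le j\le k\}.$$
The first lemma is a coordinate-free version of the reduction in [9].

**Lemma 1** *A matrix $A$ is admissible if and only if $A=E+X$ with $X\in\mathcal A$. In that case $\|A-T\|^2=\|X-B\|^2+\|T-E-B\|^2$.*

**Proof** The conditions $Ae=A^Te=e$ say that $X=A-E\in\mathcal M$. Then $A^j=E+X^j$, so $e_1^TA^je_1=\frac1n+u^TX^ju$. Since $P(T-E-B)P=0$, the matrix $T-E-B$ is orthogonal to $X-B\in\mathcal M$. ■

We must therefore find the points of $\mathcal A$ closest to $B$. This set can be singular, so we first describe it by vectors that range over affine spaces.

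For $1\le r\le\min(k,n-1)$ define the Hankel matrix $H_r=(s_{i+j})_{0\le i\le k-r,\ 0\le j<r}$ and the affine set
$$\mathcal C_r=\{c=(c_0,\dots,c_{r-1})^T: H_rc=(s_r,\dots,s_k)^T\}.$$
Let $\mathcal W_r=\mathcal W$ if $r=k$, and $\mathcal W_r=\{0\}$ if $r<k$. An *$r$-chain* consists of $v_0,\dots,v_{r-1}\in\mathcal U$, $c\in\mathcal C_r$ and $w\in\mathcal W_r$, where $v_0=u$ and $u^Tv_j=s_j$. Given a chain, we always write
$$v_r=\sum_{j<r}c_jv_j+w .$$

**Theorem 2** *A matrix $X\in\mathcal M$ lies in $\mathcal A$ if and only if, for some $r$, there is an $r$-chain with*
$$Xv_j=v_{j+1}\qquad(0\le j<r).\tag{1}$$
*The chain can be chosen with $v_0,\dots,v_{r-1}$ linearly independent.*

**Proof** If (1) holds, then $v_j=X^ju$ for $j\le r$, so $u^TX^ju=s_j$ for $j<r$. If $r=k$, then also $u^Tv_k=\sum_j c_js_j=s_k$. If $r<k$, then $X^ru=\sum_j c_jX^ju$. The numbers $u^TX^ju$ then obey the recurrence that $c\in\mathcal C_r$ imposes on $s_0,\dots,s_k$, and the two sequences agree up to index $k$.

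Conversely, let $X\in\mathcal A$ and let $r$ be the dimension of the span of $u,Xu,\dots,X^{k-1}u$. The vectors $v_j=X^ju$, $j<r$, are independent. If $r<k$, write $X^ru=\sum_j c_jv_j$ and multiply by $u^TX^i$, $0\le i\le k-r$, to get $c\in\mathcal C_r$. If $r=k$, take $c=(s_k/s_0,0,\dots,0)^T$ and $w=X^ku-c_0u\in\mathcal W$. ■

The criterion in the next corollary is the one familiar from partial realization theory [10].

**Corollary 3**

(i) *If $n>k$, a closest matrix exists for every $T$, and it is unique for almost every $T$.*

(ii) *If $n\le k$, a closest matrix exists if and only if $\mathcal C_{n-1}\neq\emptyset$. This condition fails for some $T$.*

**Proof** Since $\mathcal A$ is closed, a closest matrix exists exactly when $\mathcal A\ne\emptyset$. Let $r=\min(k,n-1)$ and suppose that $\mathcal C_r\ne\emptyset$. This is automatic for $r=k$, because $s_0\neq0$. Choose independent $w_1,\dots,w_{r-1}\in\mathcal W$, and put $v_0=u$, $v_j=(s_j/s_0)u+w_j$ and $w=0$. The $v_j$ with $j<r$ are independent, so some $X\in\mathcal M$ satisfies (1). Conversely, if $n\le k$ and $X\in\mathcal A$, the Cayley–Hamilton theorem for $X$ on $\mathcal U$ gives an element of $\mathcal C_{n-1}$.

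Any numbers $m_1,\dots,m_n$ are the first $n$ moments of some $T$. Indeed, use the basis $z_0=e_1$, $z_j=m_je_1+e_{j+1}$ $(1\le j<n)$, and set $Tz_{j-1}=z_j$ and $Tz_{n-1}=m_ne_1$. So we can arrange that $s_1=\dots=s_{n-1}=0\neq s_n$. For $n\le k$, the equation with $i=1$ in the definition of $\mathcal C_{n-1}$ then has no solution.

It remains to prove uniqueness for $n>k$. Fix $s=(s_1,\dots,s_k)$. The squared distance from $B\in\mathcal M$ to $\mathcal A$ is locally Lipschitz, and so is differentiable almost everywhere. Where its gradient exists, it equals $2(B-X)$ for every closest $X$, so $X$ is unique. Hence the pairs $(B,s)$ with several closest points form a semialgebraic set, which is null by Fubini's theorem.

Now choose $B\in\mathcal M$ with $u,B^Tu,\dots,(B^T)^{k-1}u$ independent. For $T=B+be^T$ with $b\in\mathcal U$, we have $PTP=B$ and $e_1^TT^je_1=u^TB^ju+u^TB^{j-1}b$. Varying $b$ and $B$ shows that the polynomial map $T\mapsto(B,s)$ has a surjective derivative at such a point. It is therefore a submersion outside a proper algebraic set, and it pulls null sets back to null sets. ■

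## 3 The closest generalized doubly stochastic matrix which is $M_1,\dots,M_k$

Given an $r$-chain and vectors $y_0,\dots,y_{r-1}\in\mathcal U$, put
$$X=B+\sum_{j<r}y_jv_j^T.\tag{2}$$
Let $\mathcal Z_r$ be the real algebraic set of all chains and vectors $y_j$ for which this $X$ satisfies (1), together with
$$\Pi\,(X^Ty_j-y_{j-1}-c_jy_{r-1})=0\qquad(1\le j<r),\tag{3}$$
$$(v_0^Ty_{r-1},\dots,v_{r-1}^Ty_{r-1})^T\perp\ker H_r,\qquad y_{r-1}\perp\mathcal W_r.\tag{4}$$
No independence of the $v_j$ is required in this definition.

**Theorem 4** *Let $T\in\mathbb R^{n\times n}$ and $k\ge1$ be arbitrary.*

(i) *Every point of $\mathcal Z_r$ gives, by (2), an admissible matrix $E+X$.*

(ii) *Every closest matrix arises in this way for some $r\le\min(k,n-1)$. In particular, it differs from $E+B$ by a matrix of rank at most $k$.*

(iii) *The distance $\|E+X-T\|$ is constant on each connected component of $\mathcal Z_r$.*

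**Proof** Part (i) follows from Lemma 1 and Theorem 2.

When $\mathcal C_r\neq\emptyset$, the $r$-chains form an affine space. Its directions are given by
$$\dot v_0=0,\qquad \dot v_j\in\mathcal W\ \ (1\le j<r),\qquad \dot c\in\ker H_r,\qquad \dot w\in\mathcal W_r.$$
The derivative of $v_r$ in such a direction is $\dot v_r=\sum_{j<r}(\dot c_jv_j+c_j\dot v_j)+\dot w$. Consider the linear form
$$\ell=\sum_{j=0}^{r-1}y_j^T(\dot v_{j+1}-X\dot v_j)
=\sum_{j=1}^{r-1}(y_{j-1}+c_jy_{r-1}-X^Ty_j)^T\dot v_j+\sum_{j=0}^{r-1}\dot c_j\,v_j^Ty_{r-1}+y_{r-1}^T\dot w .$$
Conditions (3) and (4) say precisely that $\ell$ vanishes in all directions.

For (ii), let $X\in\mathcal A$ be closest to $B$, and choose a chain for $X$ with $v_0,\dots,v_{r-1}$ independent. By Theorem 2, this pair minimizes $\frac12\|X-B\|^2$ among all matrices in $\mathcal M$ and $r$-chains that satisfy (1). By independence, the map $\dot X\mapsto(\dot Xv_j)_{j<r}$ takes $\mathcal M$ onto $\mathcal U^r$, so the constraints (1) have a surjective derivative. The Lagrange multiplier rule gives $y_j\in\mathcal U$ with
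$$\langle X-B,\dot X\rangle=\sum_{j<r}y_j^T\dot Xv_j-\ell$$
for all $\dot X\in\mathcal M$ and all directions of the chain. This yields (2) and $\ell=0$.

For (iii), two points of a component are joined by a continuous semialgebraic path in $\mathcal Z_r$, which is $C^1$ except at finitely many points [3]. Differentiating (1) along the path gives $\dot Xv_j=\dot v_{j+1}-X\dot v_j$. Hence, by (2),
$$\frac{d}{dt}\tfrac12\|X-B\|^2=\sum_{j<r}y_j^T\dot Xv_j=\ell=0 .$$
Lemma 1 completes the proof. ■

For $r=k=2$, condition (4) gives $y_1=\lambda u$. With $\mu=-\lambda s_0$, equations (1)–(3) imply
$$\Pi Xu+\mu\,\Pi X^Tu=\Pi Bu,\qquad \Pi X^Tu+\mu\,\Pi Xu=\Pi B^Tu.$$
These are the Kuhn–Tucker equations in [9, Corollary 6].

By Theorem 4, it suffices to inspect one point from each component of each $\mathcal Z_r$. To find such points we use the following result.

> **Sampling theorem** [11, Theorem 1.2]. Let $Q=(Q_1,\dots,Q_K)$ be integer polynomials of degree at most two in $\nu$ variables, and let $f$ be an integer polynomial of degree at most $d$ in $K$ variables. A finite set meeting every connected component of $\{z\in\mathbb R^\nu:f(Q(z))=0\}$ can be computed in $(d\nu)^{O(K)}$ arithmetic operations. Each point is given by a real univariate representation of degree $(d\nu)^{O(K)}$. All bit lengths are at most $(d\nu)^{O(K)}$ times that of the input.

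A real univariate representation gives the coordinates of a point as rational functions of one specified real root of an integer polynomial. This is what we mean by computing a matrix exactly.

**Corollary 5** *Let $T$ be rational, with bit length $L$. In $n^{O(k^2)}L^{O(1)}$ bit operations one can decide whether a closest matrix exists and, if it does, compute one exactly.*

**Proof** The matrices $B$, $\Pi$, $H_r$ and a basis of $\ker H_r$ are rational and can be computed in time polynomial in $k$ and $L$. Fix $r$, and take as unknowns the $O(rn)$ coordinates of $v_j,y_j,w,c$. Consider the $O(r)$ vectors
$$e,\ u,\ w,\ v_j,\ y_j,\ Bv_j,\ \Pi v_j,\ \Pi y_j,\ \Pi B^Ty_j\qquad(0\le j<r).$$
Let $Q$ list their pairwise inner products and the numbers $c_j$. It has $O(r^2)$ components, each of degree at most two in the unknowns. By (2),
$$Xv_j=Bv_j+\sum_i(v_i^Tv_j)\,y_i,\qquad \Pi X^Ty_j=\Pi B^Ty_j+\sum_i(y_i^Ty_j)\,\Pi v_i .$$
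So each vector equation defining $\mathcal Z_r$ sets to zero a combination of the listed vectors, with coefficients affine in $Q$. The squared norm of such a combination has degree at most three in $Q$. Each remaining scalar equation is affine in $Q$. Summing squares, we obtain $\mathcal Z_r=\{f(Q)=0\}$ with $\deg f\le3$.

Clear denominators and apply the sampling theorem for each $r\le\min(k,n-1)$. If no point is returned, there is no closest matrix. Otherwise, by Theorem 4, a sample point with the least value of $\|X-B\|^2$ gives a closest matrix $E+X$. These values can be compared in time polynomial in the sizes of the representations [3]. ■

## 4 The cost of finding the closest matrix

We now show that the term $k^2$ in Corollary 5 is needed. The reason is that $k$ moments can encode a number of arbitrary quadratic equations proportional to $k^2$.

Throughout this section $k\ge5$, $n>k$ and $p=k-1$. For a matrix $B=\Pi B\Pi$, let
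$$\varphi(B)=\max\Big\{\sum_{i=1}^{p-1}q_{i+1}^TBq_i:\ q_1,\dots,q_p\in\mathcal W\text{ orthonormal}\Big\}.$$

**Lemma 6** *If $B=\Pi B\Pi$, $s_1=\dots=s_{k-1}=0$ and $s_k=s_0$, then*
$$k-2\varphi(B)\le\min_{X\in\mathcal A}\|X-B\|^2\le k-2\varphi(B)+\|B\|^2 .$$

**Proof** Put $q_0=q_k=u/\|u\|$. For orthonormal $q_1,\dots,q_p\in\mathcal W$, the cyclic matrix $C=\sum_{j=1}^kq_jq_{j-1}^T$ lies in $\mathcal A$. It satisfies $\|C\|^2=k$ and $\langle B,C\rangle=\sum_{i=1}^{p-1}q_{i+1}^TBq_i$. This proves the upper bound.

Now let $X\in\mathcal A$ and $z_j=X^jq_0$. Then $z_1,\dots,z_p\in\mathcal W$ and $q_0^Tz_k=1$. The vectors $z_1,\dots,z_p$ are independent, since otherwise their span would be $X$-invariant and would contain $z_k$. Orthonormalize them to obtain $q_1,\dots,q_p$, with $\beta_j=q_j^Tz_j>0$. Note that $\beta_0=\beta_k=1$ under the same definition.

For $1\le j\le k$, the vector $z_j-\beta_{j-1}Xq_{j-1}$ lies in the span of $z_1,\dots,z_{j-1}$, which is orthogonal to $q_j$. Hence $q_j^TXq_{j-1}=\beta_j/\beta_{j-1}$. These $k$ positive numbers have product one. By the arithmetic–geometric mean inequality, the cyclic matrix $C$ of this frame satisfies $\langle X,C\rangle\ge k$. Therefore
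$$\|X-B\|^2\ge2\langle X-B,C\rangle-\|C\|^2\ge k-2\varphi(B).\qquad■$$

The next lemma places one quadratic equation on each of about $p^2/8$ orthonormality conditions.

**Lemma 7** *Let $F_1,\dots,F_K$ be rational quadratic forms on $\mathbb R^N$, and let $\rho\in(0,1]$ be rational. Suppose that $K\le m(m+1)/2$, $p\ge2m+2$ and $n=pN+2$. In time polynomial in $p$ and the input length, one can compute a rational matrix $B_1=\Pi B_1\Pi$ and a rational $\gamma>0$ with the following properties.*

(i) *If the forms vanish simultaneously at a unit vector, then $\varphi(B_1)\ge p-1-\gamma/4$.*

(ii) *If $\max_l|F_l(x)|\ge\rho$ for every unit vector $x$, then $\varphi(B_1)\le p-1-3\gamma/4$.*

(iii) *For $b=e_2-e_3$, the vectors $b,B_1b,\dots,B_1^{p-1}b$ are independent.*

**Proof** *Construction.* Split $\mathbb R^{pN}$ into $p$ layers, each a copy of $\mathbb R^N$. Let $J$ shift layer $i$ to layer $i+1$ and annihilate layer $p$. Let $R=I-J^TJ$ be the projection onto layer $p$.

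Form a symmetric block matrix $S$ as follows. Assign each form to its own pair $i\le j$ of indices in $\{3,5,\dots,2m+1\}$, and let $S_{ij}=S_{ji}$ be its symmetric matrix. All other blocks are zero. Put $\varepsilon=1/(20p^2)$. After multiplying the forms and $\rho$ by a small positive rational, we may assume that $\|S\|\le\varepsilon$. Define
$$G=I+\tfrac12(S+J^TSJ),\qquad D=\tfrac12(S-J^TSJ),\qquad \gamma=\Big(\frac{\rho}{96p}\Big)^2 .$$
Then $\|G-I\|_2\le\varepsilon$ and $\|D\|_2\le\varepsilon$. The matrix $J^TSJ$ has blocks $S_{i+1,j+1}$, so it is supported on layers $2,4,\dots,2m$. In particular, $D$ annihilates layers $1$ and $p$.

Let $U$ be the $n\times pN$ matrix whose $j$th column is $(e_2+\dots+e_{j+1}-je_{j+2})/\sqrt{j(j+1)}$. Its columns are an orthonormal basis of $\mathcal W$. Put
$$B_*=UG^{-1/2}(I+S)JG^{-1/2}U^T .$$
Writing orthonormal frames in $\mathcal W$ as $UG^{1/2}q_i$, we see that $\varphi(B_*)$ is the maximum of
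$$\Phi=\sum_{i=1}^{p-1}q_{i+1}^T(I+S)Jq_i\qquad\text{subject to}\qquad q_i^TGq_j=\delta_{ij}.$$

*An upper bound for $\Phi$.* Let $w_i=q_{i+1}-Jq_i$. We have $I+S=G+D$ and $J^T(I+S)J=G-R-D$. Hence
$$2q_{i+1}^T(I+S)Jq_i=(1+q_{i+1}^TDq_{i+1})+(1-\|Rq_i\|^2-q_i^TDq_i)-w_i^T(I+S)w_i .$$
Summing over $i$ gives
$$2(p-1-\Phi)=\sum_{i=1}^{p-1}\big(\|Rq_i\|^2+w_i^T(I+S)w_i\big)+q_1^TDq_1-q_p^TDq_p.\tag{5}$$

Put $\sigma=\sum_{i<p}(\|Rq_i\|^2+\|w_i\|^2)$. Let $x\in\mathbb R^N$ be the first layer of $q_1$, and let $f_i$ be the vector with $x$ in layer $i$ and zeros elsewhere. By the Cauchy–Schwarz inequality,
$$\|q_i-J^{i-1}q_1\|\le\sum_{j<i}\|w_j\|\le\sqrt{p\sigma}.$$
The layers $2,\dots,p$ of $q_1$ have norms $\|RJ^{i-1}q_1\|$, $1\le i<p$. Therefore
$$\|q_1-f_1\|^2\le\sum_{i<p}2(\|Rq_i\|^2+p\sigma)\le2p^2\sigma.$$
Since $f_i=J^{i-1}f_1$ and $p\ge4$, it follows that
$$\|q_i-f_i\|\le(\sqrt p+\sqrt2\,p)\sqrt\sigma\le2p\sqrt\sigma\qquad(1\le i\le p).\tag{6}$$
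Because $D$ is symmetric and $Df_1=Df_p=0$, each of the last two terms of (5) has modulus at most $4p^2\varepsilon\sigma$. Thus
$$2(p-1-\Phi)\ge(1-\varepsilon-8p^2\varepsilon)\sigma\ge\sigma/2.\tag{7}$$

*The two cases.* Suppose that a unit vector $x$ annihilates all the forms. The corresponding vectors $q_i=f_i$ satisfy $q_i^TGq_j=\delta_{ij}$ and make the right side of (5) vanish. Hence $\varphi(B_*)=p-1$.

Suppose instead that the hypothesis of (ii) holds and that some frame has $\Phi>p-1-\gamma$. By (6) and (7), $\|q_i-f_i\|<\zeta$, where $\zeta=4p\sqrt\gamma=\rho/24$. All $q_i$ and $f_i$ have norm at most $(1-\varepsilon)^{-1/2}$, so
$$|f_i^TGf_j-\delta_{ij}|<2(1+\varepsilon)(1-\varepsilon)^{-1/2}\zeta<3\zeta .$$
Taking $i=j=1$ gives $|\,\|x\|^2-1|<3\zeta$, and in particular $\|x\|^2>\frac12$. For odd $i,j$ we have $f_i^TGf_j=\delta_{ij}\|x\|^2+\frac12x^TS_{ij}x$, so $|x^TS_{ij}x|<12\zeta=\rho/2$. The unit vector $x/\|x\|$ then contradicts the hypothesis. Hence $\varphi(B_*)\le p-1-\gamma$.

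*Rounding.* By approximating square roots and truncating the binomial series for $G^{-1/2}$, we compute in polynomial time a rational matrix within $\gamma/(4p)$ of $B_*$ in Frobenius norm. Multiplying it on both sides by $\Pi$ does not increase the error. Call the result $B_1$. Then $|\varphi(B_1)-\varphi(B_*)|\le\gamma/4$, which proves (i) and (ii).

Finally,
$$\|B_1-UJU^T\|_2\le\frac{1+\varepsilon}{1-\varepsilon}-1+\frac{\gamma}{4p}\le4\varepsilon.$$
So for $j<p$ we have $\|B_1^j-UJ^jU^T\|_2\le(1+4\varepsilon)^p-1\le2/(5p)$. Since $b/\sqrt2$ is the first column of $U$, the $p$ vectors $UJ^jU^Tb/\sqrt2$, $0\le j<p$, are orthonormal. Moving each of them by at most $2/(5p)$ preserves independence. This proves (iii). ■

The *list sum problem* gives $d$ nonempty lists of integers $(a_{it})_t$, $1\le i\le d$, and asks whether one can choose one entry from each list so that the sum is zero.

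**Lemma 8** *From an instance of the list sum problem one can compute in polynomial time $3d+1$ rational quadratic forms and a rational $\rho\in(0,1]$ with the following properties. If the answer is yes, the forms have a common unit zero. If it is no, then at every unit vector some form has modulus at least $\rho$.*

**Proof** In variables $\tau,\eta_i,\xi_{it}$, take $F_0=\tau\sum_i\eta_i$ and, for $1\le i\le d$,
$$F_i=\sum_t\xi_{it}^2-\tau^2,\qquad F_i'=\sum_ta_{it}\xi_{it}^2-\eta_i\tau,\qquad F_i''=\sum_ta_{it}^2\xi_{it}^2-\eta_i^2 .$$
A choice $(t_i)$ with sum zero gives a nonzero common zero: set $\tau=1$, $\eta_i=a_{it_i}$, $\xi_{it_i}=1$, and all other $\xi_{it}=0$.

Let $a=\max(1,\max|a_{it}|)$, $\kappa=1/(6da^2)$ and $\rho=\kappa^3/(16d^2)$. Suppose that all the forms have modulus less than $\rho$ at a unit vector. Then $\sum_t\xi_{it}^2\le\tau^2+\rho$ and $\eta_i^2\le a^2(\tau^2+\rho)+\rho$. Summing the squares of all coordinates gives $1\le3da^2(\tau^2+\rho)$. Thus $\tau^2\ge2\kappa-\rho\geq\kappa$ and $\sum_t\xi_{it}^2\ge2\kappa-2\rho\ge\kappa$. Moreover,
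$$\sum_t(a_{it}\tau-\eta_i)^2\xi_{it}^2=\tau^2F_i''-2\tau\eta_iF_i'+\eta_i^2F_i\le2\rho .$$
So for each $i$ some $t_i$ satisfies $|a_{it_i}\tau-\eta_i|\le\sqrt{2\rho/\kappa}\le\kappa/(2d)$. It follows that
$$\tau^2\Big|\sum_ia_{it_i}\Big|\le|F_0|+\kappa/2<\kappa\le\tau^2.$$
The integer $\sum_ia_{it_i}$ is therefore zero. ■

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no algorithm decides 3-SAT in $\nu$ variables in time $O(2^{c\nu})$. By the sparsification lemma, it implies the same statement with $\nu$ equal to the number of clauses [12].

**Theorem 9** *Consider the following problem: given a rational $n\times n$ matrix $T$, an integer $k<n$ and a rational $\delta$, of total bit length $L$, decide whether some admissible $A$ satisfies $\|A-T\|^2\le\delta$.*

(i) *The problem is NP-hard.*

(ii) *If ETH holds, there is an $\alpha>0$ such that, for every sufficiently large fixed $k$, the problem cannot be solved in time $O(L^{\alpha k^2})$. In particular, no algorithm solves it in time $f(k)\,n^{o(k^2)}L^{O(1)}$, for any function $f$.*

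**Proof** Take an instance of the list sum problem, and any $k$ such that $m=\lfloor(k-3)/2\rfloor$ is positive and satisfies $3d+1\le m(m+1)/2$. Lemmas 8 and 7 give $n>k$, $B_1$ and $\gamma$. Choose a rational $\theta>0$ with $\theta\|B_1\|^2\le\gamma/4$, and put $B=\theta B_1$.

We need a matrix $T$ whose own moments are those required in Lemma 6. By Lemma 7(iii), we can solve linear equations to find a rational $g\in\mathcal W$ with
$$g^TB^ib=0\quad(0\le i\le k-3),\qquad g^TB^{k-2}b=1-\tfrac1n .$$
Set
$$T=E+B+be^T+eg^T .$$
Then $PTP=B$, $Tu=0$ and $T(e/n)=e/n+b$. For $w\in\mathcal W$ we have $Tw=Bw+(g^Tw)e$. Since $e_1=u+e/n$, induction gives
$$T^je_1=\tfrac1ne+\sum_{i<j}B^ib\quad(1\le j<k),\qquad T^ke_1=e+\sum_{i<k}B^ib .$$
Vectors in $\mathcal W$ have first coordinate zero. Hence $s_1=\dots=s_{k-1}=0$ and $s_k=s_0$.

Let $\delta_0=\|T-E-B\|^2+k-2\theta(p-1)$. By Lemmas 1, 6, 7 and 8, the least value of $\|A-T\|^2$ is at most $\delta_0+\frac34\theta\gamma$ if the answer to the list sum instance is yes. It is at least $\delta_0+\frac32\theta\gamma$ if the answer is no. So $\delta=\delta_0+\theta\gamma$ separates the two cases. The reduction takes time polynomial in $k$ and the length of the lists, with an absolute exponent.

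Subset Sum is the list sum problem with lists $\{0,a_i\}$, after subtracting the target from the entries of the first list. This proves (i).

For (ii) we group the numbers, a standard device in lower bounds for $d$-SUM (compare [15]). The usual reduction [5, §34.5] turns a 3-SAT formula with $\nu$ clauses into a Subset Sum instance with $O(\nu)$ numbers of $O(\nu)$ bits. Fix a large $k$ and the largest $d$ allowed above, so that $d\ge k^2/30$. Divide the numbers into $d$ nearly equal groups. Let list $i$ contain all subset sums of group $i$, and subtract the target from the first list.

The resulting instance $(T,k,\delta)$ is built in time, and has length, $O(2^{C\nu/k^2}\nu^C)$, where $C$ is an absolute constant. An algorithm with running time $O(L^{\alpha k^2})$ would therefore decide the formula in time
$$\big(2^{C\nu/k^2}+2^{C\alpha\nu}\big)\,\nu^{O_k(1)} .$$
For small $\alpha$ and large $k$ this contradicts ETH. The last assertion follows because $n\le L$. ■

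## 5 The closest doubly stochastic matrix which is $M_1$ and $M_2$

With nonnegativity and one moment, the problem is convex [1]. The second moment was added in [9] at the price of dropping nonnegativity. Our last result shows that imposing both makes the problem hard.

**Theorem 10** *Given rational $T$ and $\delta$, it is NP-hard to decide whether some nonnegative doubly stochastic matrix $A$ which is $M_1$ and $M_2$ satisfies $\|A-T\|^2\le\delta$.*

**Proof** We reduce from Partition [8], which asks whether positive integers $a_1,\dots,a_m$ can be split into two sets of equal sum. Appending four copies of their sum does not change the answer, so we may assume that each $a_i$ is at most a quarter of the total.

In this proof $e\in\mathbb R^m$. Put $c=2a/(e^Ta)$, so that $e^Tc=2$ and $0<c_i\le\frac12$. With $t=1+1/m$, define
$$x_0=tc,\qquad y_0=tc-\tfrac t2\|c\|^2e,\qquad T=\begin{bmatrix}0&y_0^T\\x_0&ee^T/m\end{bmatrix},\qquad\delta=\|x_0\|^2+\|y_0\|^2-\frac1{m^2}.$$
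Since $x_0^Ty_0=0$, the first two moments of $T$ vanish. So the matrices in question are the doubly stochastic matrices
$$A=\begin{bmatrix}0&y^T\\x&Z\end{bmatrix}\qquad\text{with }x^Ty=0.$$
For such a matrix $e^Tx=e^Ty=1$. Put
$$\Delta=\frac{ee^T}{m^2}-\frac{xe^T+ey^T}{m}.$$
The matrix $Z-ee^T/m-\Delta$ has zero row and column sums, and is therefore orthogonal to $\Delta$. Also $\|\Delta\|^2=(\|x\|^2+\|y\|^2)/m-1/m^2$. Expanding, and using $x^Ty=0$, we obtain
$$\|A-T\|^2=\delta+t\|x+y-c\|^2+\|Z-ee^T/m-\Delta\|^2 .$$

If this is at most $\delta$, then $x+y=c$. The nonnegative vectors $x$ and $y$ have disjoint supports and each sums to one, so their supports give a partition.

Conversely, given a partition, let $x$ and $y$ be the restrictions of $c$ to its two parts, and let $Z=ee^T/m+\Delta$. The entries $(1-x_i-y_j+1/m)/m$ of $Z$ are positive. Thus $A$ is doubly stochastic, $M_1$ and $M_2$, and $\|A-T\|^2=\delta$. ■

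## References

[1] Z.-J. Bai, D. Chu, R. C. E. Tan, Computing the nearest doubly stochastic matrix with a prescribed entry, *SIAM J. Sci. Comput.* 29 (2007), pp. 635–655.

[2] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10 (1993), pp. 1–13.

[3] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer (2006).

[4] H. H. Bauschke, M. Krishan Lal, X. Wang, Projections onto hyperbolas or bilinear constraint sets in Hilbert spaces, arXiv:2112.02181; and The projection onto the cross, arXiv:2108.04382.

[5] T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein, *Introduction to Algorithms*, 3rd ed., MIT Press (2009).

[6] V. Elser, Matrix product constraints by projection methods, *J. Global Optim.* 68 (2017), pp. 329–355.

[7] P. Feldmann, R. W. Freund, Efficient linear circuit analysis by Padé approximation via the Lanczos process, *IEEE Trans. Computer-Aided Design* 14 (1995), pp. 639–649.

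[8] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman (1979).

[9] W. Glunt, T. L. Hayden, R. Reams, The nearest generalized doubly stochastic matrix to a real matrix with the same first and second moments, *Comput. Appl. Math.* 27 (2008), pp. 201–210.

[10] W. B. Gragg, A. Lindquist, On the partial realization problem, *Linear Algebra Appl.* 50 (1983), pp. 277–319.

[11] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14 (2005), pp. 20–52.

[12] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001), pp. 512–530.

[13] Z. Lai, L.-H. Lim, T. Tang, Stiefel optimization is NP-hard, arXiv:2507.02839.

[14] V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

[15] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, *Proc. 21st ACM–SIAM Symposium on Discrete Algorithms* (2010), pp. 1065–1075.
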